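\documentclass{llncs}
\usepackage{amsmath,amssymb,booktabs,fullpage}

\newcommand{\C}{\mathcal{C}}
\newcommand{\true}{\mathit{true}}
\newcommand{\false}{\mathit{false}}

\begin{document}

\title{Houdini Is Nearly Round-Optimal for Horn-ICE Learning with Many Predicates and Logarithmically Many Premises}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study how many rounds of Horn counterexamples are needed to learn invariants and contracts from an arbitrary template. Let $p$ be the number of unknown predicates, and let $h$ be the height of the template's closure under intersection. Houdini takes at most $ph+1$ rounds. We prove that every deterministic learner needs $(1-o(1))ph$ rounds in the worst case, provided that counterexamples may have $\lceil\log_2(ph+1)\rceil$ premises and $p/\log(h+1)\to\infty$. The same construction characterizes polynomial convergence. A family of templates can be learned in a number of rounds polynomial in its size parameter, the number of predicates and the number of premises if and only if Houdini achieves this. For families of bounded VC dimension the equivalence already holds with two premises. For general families, no fixed number of premises suffices.
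\end{abstract}

\section{Introduction}

An automatic verifier has to discover the annotations on which a proof rests: invariants for loops, contracts for procedures, and rely and guarantee conditions for threads. In the ICE framework~\cite{ICE}, a Learner guesses these annotations without seeing the program, and a Teacher refutes wrong guesses with concrete counterexamples. D'Souza, Ezudheen, Garg, Madhusudan and Neider~\cite{HornICE} extended the framework to recursive and concurrent programs. Their Horn-ICE model has two new features. The Learner must find \emph{many predicates at once}, and a counterexample may have \emph{several premises}, as in
\[
P(u)\wedge Q(v)\to P(w).
\]

Their decision-tree learner spends polynomial time on each round, but comes with no polynomial bound on the number of rounds. The standard way to obtain such a bound is the older Houdini algorithm~\cite{Houdini}. It proposes the conjunction of all candidate formulas that have not been refuted, and so never generalizes beyond what the template forces. It amounts to abstract interpretation without widening, and its cost is governed by the height of a lattice.

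One reason to turn to learning is the hope of doing better. With labeled counterexamples this hope is justified: a finite template $\C$ can be learned from $\log_2|\C|$ of them, however tall its lattice is~\cite{Littlestone}. With implication counterexamples it is justified for some templates, such as disjunctions of literals. For which templates can a Horn-ICE learner converge substantially faster than Houdini?

We show that there are none, once the two new features of the model are present to a modest degree. Write $R(\C,p,k)$ for the optimal worst-case number of rounds for $p$ predicates from a template $\C$ and counterexamples with at most $k$ premises. Let $h$ be the height of the closure of $\C$ under intersection. We prove the following.
\begin{enumerate}
\item For every template with $1\le h<\infty$, all $k\ge1$ and all $1\le q\le p$,
\[
\min\Big\{(p-q+1)h+1,\ \binom{q+k}{k}\Big\}\ \le\ R(\C,p,k)\ \le\ ph+1
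\]
(Theorem~\ref{thm:main}). The upper bound is Houdini's. The lower bound allows arbitrary conjectures and unlimited computation. If $k\ge\log_2(ph+1)$ and $p/\log(h+1)\to\infty$, the ratio of the two bounds tends to~$1$.

\item A family $\C_1,\C_2,\dots$ is learnable in $\mathrm{poly}(n,p,k)$ rounds if and only if the height of $\C_n$ is polynomial in $n$ (Theorem~\ref{thm:poly}). In fact, a bound $p^a\,\mathrm{poly}(n)$ for a single constant $k>a$ already forces polynomial height.

\item One premise and one predicate suffice for this characterization if the family is closed under products. Two premises suffice if it has bounded VC dimension (Theorem~\ref{thm:few}). In general no constant suffices: for each fixed $k$, some family of exponential height is learnable in $p^{k+2}\,\mathrm{poly}(n)$ rounds (Theorem~\ref{thm:exception}).
\end{enumerate}
We also treat few predicates, where Houdini can be far from optimal. For finite templates and enough premises, the pattern behind our lower bound still determines the round complexity, up to a quasi-polynomial and a factor $p\ln|\C|$ (Theorem~\ref{thm:only}).

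These results count rounds, not running time. They measure rounds against the parameters $n$, $p$ and $k$, not against the length of the hidden program. When the template has an efficiently computable chain of exponential length, the hard programs can also be taken to be short (Proposition~\ref{prop:white}).

Section~\ref{sec:overview} explains the construction on an example. Section~\ref{sec:model} defines the model, and Section~\ref{sec:lower} proves the main theorem. Section~\ref{sec:few} deals with few premises and few predicates. Section~\ref{sec:concrete} evaluates the bounds on concrete templates, including the decision trees of~\cite{HornICE}.

\subsection*{Related Work}
Houdini's upper bound is well known. The same iteration appears as symbolic abstraction~\cite{RSY} and as the closure algorithm of learning theory~\cite{HSW}. Sorcar~\cite{Sorcar} is a variant that looks for small conjunctions. The closest lower bounds are those of Feldman, Immerman, Sagiv and Shoham~\cite{FISS}. They show that monotone CNF invariants require exponentially many queries, and deduce that counterexamples to induction are less informative than labeled ones. Their bounds concern specific templates. Theorem~\ref{thm:main} applies to every template and, in the regime above, is tight to first order.

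Up to conventions, our height is the semi-ladder index of Fabia\'nski et al.~\cite{FPST}; see also~\cite{Manurangsi}. The division of semi-ladders into ladders and co-matchings, which we use in Theorem~\ref{thm:few}, is theirs. A closure-based learner is also optimal in the replay model of online learning~\cite{DFHS}, which has a different kind of feedback.

We use several classical ideas. Hiding one item among many and shrinking a version space come from query learning~\cite{Angluin88,Angluin90}. Our cascades are mistake trees~\cite{Littlestone} with an additional ordering condition. Enumerating assignments with a guarded counter, as in Proposition~\ref{prop:white}, follows~\cite{GM,FISS}.

\section{Overview}\label{sec:overview}

A slow run of Houdini on one predicate yields points $x_1,\dots,x_h$ and members $c_0,\dots,c_h$ of the template. Each $c_j$ contains $x_1,\dots,x_j$ and, for $j<h$, omits $x_{j+1}$. We would like to turn this into a program that is hard for \emph{every} learner.

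A first attempt is to take the unsatisfiable path
\[
\true\to x_1,\quad x_1\to x_2,\quad\dots,\quad x_h\to\false
\]
and secretly delete one link, which the Learner then has to find. This fails because we know nothing about $c_j$ on the points after $x_{j+1}$. It may violate later links, so the program need not have a solution in the template. Writing the links as $x_1\wedge\dots\wedge x_j\to x_{j+1}$ repairs the defect, but takes $h$ premises. That says nothing against a learner whose number of rounds is polynomial in the number of premises.

The remedy is to let one predicate switch off the constraints on which another is uncontrolled. Table~\ref{tab:example} shows an example with two predicates and two premises. Its six constraints are jointly unsatisfiable, and the annotation in each row satisfies the other five.

\begin{table}[h]
\centering
\caption{Six constraints, any five of which have a solution in the template.}\label{tab:example}
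\begin{tabular}{l@{\qquad}r@{\ }l@{\qquad}c@{\quad}c}
\toprule
 & \multicolumn{2}{c}{Constraint} & $P$ & $Q$\\
\midrule
$\gamma_0$ & $\true$ & $\to Q(x_1)$ & $c_0$ & $c_0$\\
$\gamma_1$ & $Q(x_1)$ & $\to Q(x_2)$ & $c_0$ & $c_1$\\
$\gamma_2$ & $Q(x_1)\wedge Q(x_2)$ & $\to P(x_1)$ & $c_0$ & $c_2$\\
$\gamma_3$ & $P(x_1)$ & $\to Q(x_3)$ & $c_1$ & $c_2$\\
$\gamma_4$ & $P(x_1)\wedge Q(x_3)$ & $\to P(x_2)$ & $c_1$ & $c_3$\\
$\gamma_5$ & $P(x_1)\wedge P(x_2)$ & $\to\false$ & $c_2$ & $c_3$\\
\bottomrule
\end{tabular}
\end{table}

Consider the first row. We do not know whether $c_0$ contains $x_3$. This does not matter, because $P(x_1)$ is false and disables $\gamma_3$, $\gamma_4$ and $\gamma_5$. From $\gamma_3$ onwards, the single premise $P(x_1)$ stands in for both $Q(x_1)$ and $Q(x_2)$.

Applied recursively, this idea gives a counter with carries. With $q$ levels and $k$ premises, the counter runs through $\binom{q+k}{k}$ constraints, as long as unused points remain. Logarithmic values of $q$ and $k$ are therefore enough to use almost all the $ph$ points available. The resulting annotations are as many as the conjectures of Houdini, up to lower-order terms, and no learner can exclude more than one of them per round.

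\section{Horn-ICE Learning and Houdini}\label{sec:model}

\subsubsection*{Templates and Programs}
Write $[p]=\{1,\dots,p\}$. A \emph{template} is a nonempty family $\C$ of subsets of a domain $D$. Both may be infinite. With $p$ predicates, a \emph{data point} is a pair $(a,x)\in[p]\times D$, also written $P_a(x)$. An \emph{annotation} is a tuple in $\C^p$. We identify it with the set of data points that it makes true.

A \emph{Horn constraint} has the form $X\to y$. Its \emph{premises} $X$ are a finite set of data points, and its \emph{head} $y$ is a data point or $\false$. A set $H$ of data points \emph{violates} it if $X\subseteq H$ and $y\notin H$; no set contains $\false$. A \emph{program} is a set of Horn constraints, namely the ground instances of its verification conditions. A \emph{solution} is any set of data points that violates none of them. Every finite set of constraints arises from a recursive program: a constraint becomes a branch that makes one call for each premise.

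\subsubsection*{Round Complexity}
The Learner knows $\C$, $p$ and $k\ge1$. The Teacher holds a program whose constraints have at most $k$ premises and which has a solution in $\C^p$. In each round the Learner conjectures an arbitrary set of data points. The Teacher accepts if it is a solution, and otherwise returns a violated constraint of the program. We let $R(\C,p,k)$ be the least $r$ such that some deterministic learner is accepted within $r$ rounds, for every such program and every Teacher.

Our lower bounds tolerate more general \emph{queries}. Here the Learner names any set of constraints. The Teacher returns one of them that belongs to the program, or reports that there is none. A conjecture is the query consisting of all constraints that it violates. The Hoare queries used in~\cite{FISS} to model IC3/PDR are another special case. Each query counts as a round.

\subsubsection*{Chains and Height}
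A \emph{chain of length $h$} in $\C$ consists of $x_1,\dots,x_h\in D$ and $c_0,\dots,c_h\in\C$ such that
\[
x_i\in c_j\quad(i\le j),\qquad\qquad x_{j+1}\notin c_j\quad(j<h).
\]
The \emph{height} of $\C$ is the supremum of the lengths of its chains.

Call a set \emph{closed} if it is the intersection of a nonempty subfamily of $\C$. The height is also the largest number of steps in a strictly increasing sequence of closed sets. Indeed, a chain gives the closed sets $F_j=\bigcap_{i\ge j}c_i$. Conversely, given closed sets $F_0\subsetneq\dots\subsetneq F_h$, choose $x_j\in F_j\setminus F_{j-1}$, and then choose $c_j\supseteq F_j$ in $\C$, omitting $x_{j+1}$ if $j<h$.

\subsubsection*{The Houdini Learner}
Houdini keeps a set $S_a$ of candidates for each predicate, initially all of $\C$. It conjectures $\bigcap S_a$ for $P_a$. Given a counterexample with head $P_a(x)$, it deletes from $S_a$ the candidates that omit $x$.

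\begin{proposition}\label{prop:houdini}
If $\C$ has finite height $h$, then Houdini is accepted within $ph+1$ rounds, for every $k$.
\end{proposition}
\begin{proof}
Fix a solution $A\in\C^p$. As long as no component of $A$ has been deleted, the conjecture is contained in $A$. The premises of a counterexample then lie in $A$, and hence so does its head. So the head is a data point, and the components of $A$ survive the round. The head now enters the conjecture, so one of the $p$ closed sets $\bigcap S_a$ grows strictly. Each of them can grow at most $h$ times. \qed
\end{proof}

\section{A Lower Bound for Every Template}\label{sec:lower}

\begin{theorem}\label{thm:main}
Let $\C$ have a chain of length $h\ge1$. For all $k\ge1$ and $1\le q\le p$,
\[
R(\C,p,k)\ \ge\ \min\Big\{(p-q+1)h+1,\ \binom{q+k}{k}\Big\}.
\]
The bound also holds for learners with general queries. Half of it bounds the worst-case expected number of rounds of randomized learners from below.
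\end{theorem}

The proof has three ingredients: an adversary argument, a pattern that feeds it, and a supply of trees on which to place the pattern. Let $\Phi$ be a finite set of constraints with no solution. Call $\gamma\in\Phi$ \emph{critical} if $\Phi\setminus\{\gamma\}$ has a solution in $\C^p$.

\begin{proposition}\label{prop:hidden}
Suppose that $\Phi$ has $m$ critical constraints, and that all its constraints have at most $k$ premises. Then $R(\C,p,k)\ge m$, even with general queries. A randomized learner needs at least $m/2$ rounds in expectation on some program.
\end{proposition}
\begin{proof}
Order $\Phi$, and let the Teacher always return the first possible answer. Run a deterministic learner for $r$ rounds on $\Phi$ itself. It is never accepted, and it sees at most $r$ constraints. If $\gamma$ is not among them, then its first $r$ rounds on $\Phi\setminus\{\gamma\}$ are the same. So it is accepted within $r$ rounds on at most $r$ of the $m$ programs obtained by deleting a critical constraint. This proves the first claim.

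For a randomized learner, choose one of the $m$ programs uniformly and condition on the learner's coins. Acceptance within $r$ rounds has probability at most $r/m$. The expected number of rounds is therefore at least $\sum_{r=0}^{m-1}(1-r/m)\ge m/2$. \qed
\end{proof}

All our trees are ordered, and each internal node has two children. In a tree with $N$ internal nodes, number the leaves $0,\dots,N$ from left to right. Let $v_i$ be the lowest common ancestor of the leaves $i-1$ and $i$. Then $v_1,\dots,v_N$ are the internal nodes. The leaves of the left subtree of $v_i$ form an interval $I_i$ that ends at $i-1$. The \emph{left depth} of the tree is the largest number of left edges on a path from the root. The \emph{right depth} is defined likewise.

A \emph{cascade} on the tree assigns a data point $y_i$ to each $v_i$ and an annotation $A_t\in\C^p$ to each leaf $t$, so that
\begin{itemize}
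\item[(C1)] $y_i\in A_t$ for all $t\ge i$, and
\item[(C2)] $y_i\notin A_t$ for all $t\in I_i$.
\end{itemize}
Nothing is required of $y_i$ at the leaves before $I_i$.

\begin{proposition}\label{prop:cascade}
If there is a cascade on a tree with $N+1$ leaves and right depth at most $k$, then there is a set $\Phi$ as in Proposition~\ref{prop:hidden} with $N+1$ critical constraints.
\end{proposition}
\begin{proof}
Let $X_t$ consist of the points at those nodes where the path to leaf $t$ turns right. Then $|X_t|\le k$ and $X_t\subseteq\{y_1,\dots,y_t\}$. Put $y_{N+1}=\false$, and let $\Phi$ consist of
\[
\gamma_t:\quad X_t\to y_{t+1}\qquad(0\le t\le N).
\]
These constraints force $y_1,\dots,y_{N+1}$ in turn, so $\Phi$ has no solution.

We check that $A_t$ satisfies $\gamma_s$ for $s\ne t$. If $s<t$, the head $y_{s+1}$ lies in $A_t$ by (C1). If $s>t$, let $v_i$ be the lowest common ancestor of $t$ and $s$. Then $y_i\in X_s$, and $y_i\notin A_t$ by (C2). Since $\Phi$ has no solution, $A_t$ violates $\gamma_t$. Thus the constraints are distinct, and all are critical. \qed
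\end{proof}

\begin{proposition}\label{prop:tree}
For $1\le m\le\binom{q+k}{k}$ there is a tree with $m$ leaves, left depth at most $q$ and right depth at most~$k$.
\end{proposition}
\begin{proof}
Let $T(q,k)$ be a single leaf if $q=0$ or $k=0$. Otherwise give it the left subtree $T(q-1,k)$ and the right subtree $T(q,k-1)$. By Pascal's rule it has $\binom{q+k}{k}$ leaves. Removing a pair of sibling leaves lowers the number of leaves by one and increases neither depth. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Let $N+1$ be the minimum in the statement. Take a tree with $N+1$ leaves from Proposition~\ref{prop:tree}. By Propositions~\ref{prop:hidden} and~\ref{prop:cascade}, it suffices to build a cascade on it. Fix a chain $x_1,\dots,x_h$, $c_0,\dots,c_h$.

The \emph{level} of an internal node is the number of left edges on the path from the root to it. It lies in $\{0,\dots,q-1\}$. If $I_i$ and $I_j$ meet and $i\ne j$, then one of $v_i,v_j$ lies in the left subtree of the other, and so has a larger level. Hence \emph{nodes of the same level have disjoint intervals}.

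Let $N_\ell$ be the number of internal nodes of level $\ell$. Split each level into as few groups of at most $h$ nodes as possible. The number of groups is
\[
\sum_{\ell<q}\lceil N_\ell/h\rceil\ <\ N/h+q\ \le\ p+1 .
\]
We can therefore give each group a predicate of its own. Unused predicates are interpreted as $c_0$ throughout.

Suppose that $P_a$ belongs to the group $v_{i_1},\dots,v_{i_m}$, where $i_1<\dots<i_m$ and $m\le h$. Set $y_{i_j}=P_a(x_j)$. In $A_t$, interpret $P_a$ as $c_{n(t)}$, where
\[
n(t)=|\{j: i_j\le t\}|.
\]
If $t\ge i_j$, then $n(t)\ge j$ and so $x_j\in c_{n(t)}$. This proves (C1).

For (C2), let $t\in I_{i_j}$, so that $t<i_j$. If $j>1$, the interval $I_{i_j}$ is disjoint from $I_{i_{j-1}}$, which ends earlier, at $i_{j-1}-1$. Therefore $t\ge i_{j-1}$. In all cases $n(t)=j-1$, and $x_j\notin c_{j-1}$. \qed
\end{proof}

\begin{corollary}\label{cor:tight}
Let $\C$ have finite height $h\ge1$, and put $\ell=\lceil\log_2(ph+1)\rceil$. If $p,k\ge\ell$, then
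\[
(p-\ell+1)h+1\ \le\ R(\C,p,k)\ \le\ ph+1 .
\]
In particular, for $k\ge\ell$ we have $R(\C,p,k)=(1\pm o(1))ph$ as $p/\log(h+1)\to\infty$, uniformly over all templates.
\end{corollary}
\begin{proof}
Take $q=\ell$, and note that $\binom{\ell+k}{k}\ge\binom{2\ell}{\ell}\ge2^\ell\ge ph+1$. The upper bound is Proposition~\ref{prop:houdini}. In the stated limit, $\ell=o(p)$. \qed
\end{proof}

\subsubsection*{Polynomial Convergence}
Consider now a family of templates $\C_n$ over domains $D_n$, with heights $h_n$. The parameter $n$ may bound, for example, the number of variables and the size of a formula.

\begin{theorem}\label{thm:poly}
The following are equivalent.
\begin{enumerate}
\item $h_n$ is bounded by a polynomial in $n$.
\item Houdini learns $\C_n$ in $p\cdot\mathrm{poly}(n)$ rounds, independently of $k$.
\item $R(\C_n,p,k)\le f(k)\cdot\mathrm{poly}(n,p)$ for some function $f$.
\item $R(\C_n,p,k)\le f(p)\cdot\mathrm{poly}(n,k)$ for some function $f$.
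\end{enumerate}
Moreover, if $R(\C_n,p,k)=O(p^an^b)$ for constants $a,b\ge0$ and one fixed $k>a$, then $h_n=O(n^{bk/(k-a)})$.
\end{theorem}
\begin{proof}
Proposition~\ref{prop:houdini} shows that (1) implies (2), which implies (3) and (4). For the last statement, suppose that $R(\C_n,p,k)\le Kp^an^b$ for all $n,p\ge1$. Choose
\[
p=\big\lfloor(k!\,Kn^b)^{1/(k-a)}\big\rfloor+1 .
\]
Then $\binom{p+k}{k}\ge p^k/k!>Kp^an^b$. By Theorem~\ref{thm:main} with $q=p$, every chain in $\C_n$ has length less than $Kp^an^b=O(n^{bk/(k-a)})$. Taking $k$ larger than the degree of the polynomial shows that (3) implies (1). For $q=p$ the bound of Theorem~\ref{thm:main} is symmetric in $p$ and $k$, so the same argument shows that (4) implies (1). \qed
\end{proof}

\section{Few Premises or Few Predicates}\label{sec:few}

\subsubsection*{When One or Two Premises Suffice}
Theorem~\ref{thm:poly} needs more premises than the degree of the learner's bound. Rely-guarantee proofs produce only two premises, and loops only one. We cover these numbers for two broad kinds of templates.

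A family is \emph{closed under products} if, for all $n$ and $\ell$, there are an $m\le\mathrm{poly}(n,\ell)$ and a map $D_n^\ell\to D_m$ under which every product of $\ell$ members of $\C_n$ is the preimage of a member of $\C_m$. An example is the family of formulas of size at most $n$ over $n$ variables, in any logic closed under conjunction and renaming. The \emph{VC dimension} of a template is the largest size of a set on which its members cut out all subsets.

\begin{theorem}\label{thm:few}
The height $h_n$ is bounded by a polynomial in $n$ in each of the following cases.
\begin{enumerate}
\item The family is closed under products, and $R(\C_n,1,1)\le\mathrm{poly}(n)$.
\item The VC dimension of $\C_n$ is bounded by a constant, and $R(\C_n,p,2)\le\mathrm{poly}(n,p)$.
\end{enumerate}
\end{theorem}

The second part uses a theorem of Nguyen, Scott and Seymour~\cite{NSS}. For every $d$ there is an $\varepsilon>0$ such that every graph on $h$ vertices whose neighborhoods have VC dimension at most $d$ has a clique or an independent set of size at least $h^\varepsilon$.

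\begin{proof}
(1) Take a chain of length $2^\ell$ in $\C_n$, with $\ell\ge1$. For $0\le s<2^\ell$ and $i\in[\ell]$, let $s[i]=\lfloor s/2^{\ell-i}\rfloor$ be the number formed by the $i$ leading bits of $s$. Put
\[
z_s=(x_{s[1]+1},\dots,x_{s[\ell]+1}),\qquad B_t=c_{t[1]+1}\times\dots\times c_{t[\ell]+1}.
\]
If $s\le t$, then $s[i]\le t[i]$ for all $i$. If $s>t$, then $s[i]=t[i]+1$ at the first bit where they differ. Hence
\begin{equation}\label{eq:counter}
z_s\in B_t\iff s\le t .
\end{equation}
Map the $z_s$ into $D_m$, and consider the constraints $\true\to z_0$, $z_s\to z_{s+1}$ for $s<2^\ell-1$, and $z_{2^\ell-1}\to\false$. By~\eqref{eq:counter}, all but the first are critical. So $2^\ell\le R(\C_m,1,1)\le K(n\ell)^b$ for constants $K$ and $b$. Since $\ell^b=O(2^{\ell/2})$, we get $2^\ell=O(n^{2b})$. This holds whenever $2^\ell\le h_n$.

(2) Take a chain of length $h$ and write $b_i=c_{i-1}$. Thus $b_i$ omits $x_i$ and contains all earlier points. Form a graph on $[h]$ by joining $i<j$ when $x_j\in b_i$.

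The neighborhood of a vertex $v$ within a set $W$ is determined by the position of $v$ relative to $W$ and the two sets $\{j\in W:x_j\in b_v\}$ and $\{i\in W:x_v\in b_i\}$. A set system of VC dimension $d$ has dual VC dimension below $2^{d+1}$~\cite{Assouad}. By Sauer's lemma, the number of neighborhoods within $W$ is therefore bounded by a fixed polynomial in $|W|$. So the graph has bounded VC dimension, and has a clique or an independent set of size $m\ge h^\varepsilon$. Renumber its vertices $1,\dots,m$ in order.

In an independent set, $x_j\in b_i$ exactly when $j<i$. The path $\true\to x_1$, $x_1\to x_2$, \dots, $x_m\to\false$ then has at least $m$ critical constraints, and $m\le\mathrm{poly}(n)$.

In a clique, $x_j\in b_i$ exactly when $j\ne i$. Assume $m\ge2$ and let $p=\lfloor\log_2m\rfloor$. For each $a\in[p]$, assign distinct data points $z_u\in\{P_a(x_1),\dots,P_a(x_m)\}$ to the binary words $u$ of length $a$. For the empty word let $z_u=\false$. Take the constraints
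\[
z_{u0}\wedge z_{u1}\to z_u\quad(|u|<p),\qquad\qquad \true\to z_u\quad(|u|=p).
\]
They have no solution. Each of the $2^p$ constraints $\true\to z_u$ is critical, because some annotation omits, among all these points, exactly those of the nonempty prefixes of $u$. So $m/2\le R(\C_n,p,2)\le\mathrm{poly}(n,\log m)$. Again $m\le\mathrm{poly}(n)$, and hence $h\le\mathrm{poly}(n)$. \qed
\end{proof}

\subsubsection*{No Fixed Number of Premises Suffices in General}
For fixed $k$, the binomial coefficient in Theorem~\ref{thm:main} is of order at most $p^k$. The next theorem shows that the exponent $k$ cannot be raised beyond $k+2$.

\begin{theorem}\label{thm:exception}
For every fixed $k\ge1$ there are templates $\C_n$, with at most $2^n$ members over a domain of size $2^n$, such that $h_n\ge2^{n-1}-1$ and $R(\C_n,p,k)=O(p^{k+2}n^{2k+3})$ for all $n,p\ge1$.
\end{theorem}

A \emph{star} of size $m$ consists of annotations $A_1,\dots,A_m\in\C^p$ and constraints $\gamma_1,\dots,\gamma_m$ with at most $k$ premises, such that $A_t$ violates $\gamma_s$ exactly when $s=t$.

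\begin{proposition}\label{prop:star}
If $\C$ is finite and there is no star of size $m$, then $R(\C,p,k)\le2mp\ln|\C|+1$.
\end{proposition}
\begin{proof}
Let $V$ be the set of annotations that satisfy all counterexamples received so far. We claim that for some $A\in V$, every constraint with at most $k$ premises that $A$ violates is violated by at least $|V|/(2m)$ members of $V$.

Otherwise, choose for each $A\in V$ a violated constraint $\gamma_A$ with fewer violators. Join distinct $A,B\in V$ if one violates the other's constraint. This graph has average degree below $|V|/m-1$. By Tur\'an's theorem it has an independent set of size $m$, which gives a star.

The Learner conjectures such an $A$. Each counterexample multiplies $|V|$ by at most $1-1/(2m)$, and $V$ never becomes empty. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:exception}]
Implied constants depend on $k$. Let $M=2^n$ and $\C_n=\{b_1,\dots,b_M\}$, with $b_j\subseteq[M]$ chosen as follows. It contains every $i<j$, and it contains each $i\ge j$ independently with probability $1/2$. We call the truth value of $i\in b_j$ the \emph{entry} in row $i$ and column $j$. With probability at least $1/2$, at least $M/2$ indices satisfy $j\notin b_j$. These give a chain of length at least $M/2-1$. We show that, with probability more than $1/2$, all stars have size $O(p^{k+1}n^{2k+2})$, for all $p$ simultaneously. Proposition~\ref{prop:star} then completes the proof.

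\emph{Making a star uniform.} Let $L=\kappa n$ for a large constant integer $\kappa$. Consider a star of size at least $Kp^{k+1}L^{2k+2}$, with $K$ large. List the data points of each constraint, premises first. Its \emph{shape} is the resulting list of predicates, together with whether its head is $\false$. There are $O(p^{k+1})$ shapes. Keep the most frequent one, and say that it has $r\le k+1$ data points. We have $r\ge1$, since every annotation violates $\true\to\false$.

For the $s$-th member and $u\in[r]$, let $i^s_u\in[M]$ be the argument of the $u$-th data point of $\gamma_s$. Let $j^s_u\in[M]$ be an index of the set that $A_s$ assigns to the predicate of this point. Then $A_t$ violates $\gamma_s$ exactly when each entry $(i^s_u,j^t_u)$ has its \emph{required value}: true for a premise and false for the head.

The vectors $w^s=(i^s_1,\dots,i^s_r,j^s_1,\dots,j^s_r)$ are distinct, and only $O(1)$ of them can have the same set of values. The sunflower lemma~\cite{ER} says that any family of more than $g!\,(L'-1)^g$ sets of size $g$ contains $L'$ sets whose pairwise intersections are all equal. Apply it to the sets of values of the most frequent size, with $L'$ a large constant multiple of $L$. Then use the pigeonhole principle on the $O(1)$ ways in which values can be arranged in a vector. For large $K$ we obtain $L$ members with two properties:
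\begin{itemize}
\item all $w^s$ have the same pattern of equalities between their positions;
\item each position is either \emph{fixed}, with the same value in all vectors, or \emph{free}, meaning that its value in each vector occurs in no other vector.
\end{itemize}

Call $u$ \emph{active} if the positions of both $i_u$ and $j_u$ are free. If $u$ is inactive, then $(i^s_u,j^t_u)$ equals $(i^s_u,j^s_u)$ or $(i^t_u,j^t_u)$, so this entry has its required value. Thus for all $s\ne t$, some active entry lacks its required value.

Suppose that the head is an active index $e$. Order the members by increasing $j^s_e$. Since $A_s$ violates $\gamma_s$, we have
\begin{equation}\label{eq:head}
i^s_e\ge j^s_e,\qquad\text{and}\qquad (i^s_e,j^s_e)\ne(i^s_u,j^s_u)\ \text{ for every premise }u .
\end{equation}

\emph{The union bound.} Fix $r$, the kind of head, and a sequence of $L$ vectors with the two properties. If the head is active, assume also the ordering and~\eqref{eq:head}. None of these conditions depends on the random choices or on $p$.

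Let $t<s$. Each active premise entry $(i^s_u,j^t_u)$ is either certainly true or a fair coin. An active head entry is a fair coin, because $i^s_e\ge j^s_e>j^t_e$. By~\eqref{eq:head} and the common equality pattern, it is not also a premise entry. So all active entries of the pair $(s,t)$ have their required values with probability at least $2^{-k-1}$. These events are independent for different pairs, since the row of an active entry determines $s$ and its column determines $t$.

There are at most $2(k+1)M^{(2k+2)L}$ choices to consider. The probability that one of them avoids all these events is at most
\[
2(k+1)\,2^{(2k+2)nL}\exp\Big(-2^{-k-1}\binom L2\Big),
\]
which is less than $1/2$ for large $\kappa$. \qed
\end{proof}

\subsubsection*{Few Predicates}
With few predicates, Houdini can be arbitrarily bad. The template of disequalities $x\ne c$ over the integers has infinite height. Yet for $p=1$ the Learner can conjecture $\true$, receive a constraint $X\to\false$, and try the at most $k$ constants in $X$. In this regime, cascades still govern the number of rounds.

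\begin{theorem}\label{thm:only}
Let $\C$ be finite, and let $\delta$ be the largest depth of a complete binary tree that carries a cascade with annotations in $\C^p$. Then
\[
R(\C,p,k)\le(k+1+2^\delta)^{\delta+1}\,p\ln|\C|+1 .
\]
If $k\ge\delta$, then also $R(\C,p,k)\ge2^\delta$.
\end{theorem}
\begin{proof}
The lower bound follows from Propositions~\ref{prop:hidden} and~\ref{prop:cascade}. For the upper bound, put $K_0=1$ and $K_{d+1}=(k+1+2^d)K_d$. Let $V$ be the nonempty set of annotations that satisfy the counterexamples so far, and let $e=|V|/K_{\delta+1}$. Call a constraint with at most $k$ premises \emph{light} if fewer than $e$ members of $V$ violate it. We show that the light constraints have a solution. If the Learner conjectures it, each counterexample removes at least a fraction $1/K_{\delta+1}$ of $V$, and the bound follows.

Suppose that there is no solution. Forward propagation then gives a finite sequence $z_1,\dots,z_r$ in which only $z_r$ is $\false$, and each $z_i$ is the head of a light constraint whose premises occur earlier. For $U\subseteq V$, let $U_i$ consist of the members of $U$ that omit $z_i$. We prove the following by induction on $d$:
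\begin{quote}
If $|U_i|\ge K_de$, then the complete tree of depth $d$ carries a cascade with annotations in $U_i$ and points among $z_1,\dots,z_{i-1}$.
\end{quote}
For $d=0$ we only need $U_i\ne\emptyset$. For the step to $d+1$, replace $U$ by $U_i$ and put $g=K_de$, so that $|U|\ge(k+1+2^d)g$. Let $j$ be least with $|U_j|\ge g$. A member of $U_j$ either violates the light constraint that gives $z_j$ or omits one of its premises. So $|U_j|<kg+e\le(k+1)g$, and in particular $j<i$.

By induction there is a cascade of depth $d$ in $U_j$. Its at most $2^d-1$ points precede $z_j$, so each is omitted by fewer than $g$ members of $U$. Delete from $U$ all members that omit $z_j$ or one of these points. At least $g$ members remain, and they all omit $z_i$. By induction they carry a second cascade of depth $d$. Put the first cascade on the left and the second on the right of a root labeled $z_j$. Conditions (C1) and (C2) hold, which completes the induction.

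Taking $U=V$, $i=r$ and $d=\delta+1$ contradicts the choice of $\delta$. \qed
\end{proof}

\section{Concrete Templates}\label{sec:concrete}

Under the assumptions of Corollary~\ref{cor:tight}, finding the round complexity of a template reduces to computing its height. Table~\ref{tab:heights} gives examples. Its last row is the template of~\cite{HornICE}, with bounded depth and constants. All templates include $\true$ and $\false$.

\begin{table}[h]
\centering
\caption{Heights of some templates. In the last row, $d\ge1$ is fixed, $n\ge2d$ and $M\ge1$.}\label{tab:heights}
\begin{tabular}{l@{\qquad}l}
\toprule
Template over $n$ variables & Height\\
\midrule
Boolean decision trees of depth at most $d$ & $\sum_{i\le d}\binom ni$\\[2pt]
Disjunctions of Boolean literals & $2^n$\\[2pt]
Polynomial equations of degree at most $d$ over $\mathbb Q$ & $\binom{n+d}{d}$\\[2pt]
Trees of depth at most $d$ with integer tests $x\pm y\le c$, $|c|\le M$ & $\Theta\big((n^2M)^d\big)$\\
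\bottomrule
\end{tabular}
\end{table}

\subsubsection*{Computing the Heights}
Suppose that every member of a template is the zero set of a function in a fixed vector space. The functions for $c_0,\dots,c_{h-1}$ in a chain form a triangular matrix with nonzero diagonal on $x_1,\dots,x_h$. So $h$ is at most the dimension of the space. A tree of depth $d$ is the zero set of a multilinear polynomial of degree at most $d$ in its tests. This gives all four upper bounds.

For the first lower bound, list the subsets $S\subseteq[n]$ with $|S|\le d$ by increasing size. The disjunction ``some variable in $S$ is false'' omits the characteristic vector of $S$ and contains all earlier ones. The case $d=n$ gives the second row. For the third, choose points whose evaluation maps form a basis of the dual space, and take the dual basis of polynomials. Each chain ends with $c_h=\true$.

For the last row, take $d$ disjoint blocks of $\lfloor n/d\rfloor$ variables. Within a block, consider the points that give a value $g\le\lceil M/2\rceil$, $g\ge1$, to two variables $x,y$ and $0$ to the rest. List them by increasing $g$. The test $x+y\le2g-1$ fails on such a point and holds on all earlier ones. Now list the $d$-tuples of these points lexicographically. The disjunction of the $d$ corresponding tests omits a tuple and contains all earlier tuples. There are $\Omega((n^2M)^d)$ tuples.

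The second row shows that Corollary~\ref{cor:tight} has no analogue for implications alone. For $k=1$, contraposition turns disjunctions into conjunctions of literals, which have height $n+1$. So $p(n+1)+1$ rounds suffice, although the height is $2^n$.

\subsubsection*{Short Programs}
If a long chain can be computed, the hard programs have short descriptions, and the problem stays hard when the solver may read them.

\begin{proposition}\label{prop:white}
Let $D_n=\{0,1\}^n$. Suppose that for each $\ell$ some $\C_n$, with $n$ polynomial in $\ell$, has a chain of length $2^\ell$ whose $i$-th point can be computed from $\ell$ and $i$ in time polynomial in $\ell$. Consider Horn clauses whose side conditions are Boolean circuits. It is $\Sigma_2^p$-hard to distinguish systems that have a solution in the template from systems that have no solution at all.
\end{proposition}
\begin{proof}
Let $\exists s\,\forall w\ \varphi(s,w)$ be a quantified Boolean formula in which $s$ has $\ell$ bits. Use $\ell$ predicates, and let $Z(s)$ abbreviate $\bigwedge_{i\le\ell}P_i(x_{s[i]+1})$. Take
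\[
\true\to Z(0),\qquad\qquad Z(s)\wedge\neg\varphi(s,w)\to Z(s+1)\quad(0\le s<2^\ell),
\]
with $Z(2^\ell)=\false$. Treating $s$, $w$ and the arguments of the predicates as variables, and splitting the heads, gives $O(\ell)$ Horn clauses with circuits of polynomial size. If $\forall w\,\varphi(t,w)$ holds, then the factors of $B_t$ form a solution by~\eqref{eq:counter}. If it holds for no $t$, the clauses derive $\false$. \qed
\end{proof}

Replacing the guard $\neg\varphi(s,w)$ by $s\ne t$, for a hidden $t$, gives programs of size polynomial in $\ell$ that require $2^\ell$ rounds in the worst case. The proof is that of Proposition~\ref{prop:hidden}, with the constraints for each value of $s$ deleted together.

\end{document}
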